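# Sharing the Cost of a Multivariate Survey

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the variance constraints of a stratified survey belong to different sponsors, the cost of the optimum allocation must be divided among them. The Lagrangian multipliers give a natural division, but a sponsor's bill can then rise when another sponsor joins. This paper asks how much can be recovered by bills that never rise in this way and never total more than the optimum cost. Costs are linear, sample sizes are continuous, and finite population corrections are ignored. With $I$ strata, the largest fraction that can be guaranteed for all sets of sponsors is found to be $(4+o(1))/\sqrt I$, and an explicit rule attains it asymptotically. When the number of strata is unrestricted, the fraction is exactly $1/d$ if each constraint involves at most $d$ strata, and its order lies between $J^{-1/3}$ and $J^{-1/4}$ for $J$ sponsors. The bills are illustrated with published data on educational institutions.

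KEY WORDS: Cost sharing; Multiple objective sample allocation; Population monotonicity; Shadow prices.

## 1. INTRODUCTION

The least cost allocation of a stratified sample under one variance constraint goes back to Neyman (1934). Kokan and Khan (1967), Chromy (1987) and Bethel (1989) treat several constraints by convex programming, and Bethel derives a shadow price for each. In an omnibus survey, or a national survey with regional partners, the constraints are set by different sponsors. It is then natural to ask who should pay for the sample.

The literature on cost sharing offers two standards. The first is that no group should pay more than a survey of its own would cost. Owen (1975) showed that dual prices meet the corresponding standard in linear production problems, and Bethel's prices will be seen to meet it here. The second standard is that nobody's bill should rise when a new sponsor joins. This is the population monotonicity, or cross-monotonicity, of Sprumont (1990). It allows a quotation to be honoured while sponsors are still being recruited, and it leads to procedures in which no group gains by misreporting its willingness to pay (Moulin and Shenker 2001).

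The disadvantage of the second standard is that part of the cost may go unrecovered. Immorlica, Mahdian and Mirrokni (2008) showed that, with $J$ customers, the recoverable fraction is $O(1/J)$ for set cover and $O(J^{-1/3})$ for vertex cover. For metric facility location they showed that the fraction $1/3$ achieved by Pál and Tardos (2003) is best possible. These results concern other cost functions and do not give the answer for variance constraints. Dehez and Tellone (2008) study the cost of shared data, but there the data are given and no sample is designed. The question does not seem to have been raised for sample allocation.

In this paper the recoverable fraction will be determined asymptotically in the number of strata, including its constant, and exactly when each constraint involves a bounded number of strata. Partial results will be given in terms of the number of sponsors. The main rule applies the airport charges of Littlechild and Owen (1973) to modified Neyman allocations. The proofs that it cannot be improved borrow two ideas from Immorlica et al.: averaging over relabellings, and bounding a bill within a symmetric group of customers. The new step is to repeat this along a chain of error-correcting codes, until each sponsor whose bill is still uncontrolled has at most one stratum outside a small common pool.

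## 2. THE COST SHARING MODEL

Consider $I$ strata with unit costs $c_i>0$. Sponsor $j$ requires of the sample sizes $n_i$ that

$$\sum_{i=1}^I a_{ij}/n_i\le 1, \tag{1}$$

where the $a_{ij}\ge0$ are the standardized precision units of Bethel (1989). Any nonzero vector $a_j\ge 0$ may occur. The $n_i$ are nonnegative real numbers, with $0/0=0$ and $a/0=\infty$ for $a>0$, and finite population corrections are ignored. Replacing $n_i$ by $c_in_i$ and $a_{ij}$ by $c_ia_{ij}$ makes all unit costs equal to 1, and this will be assumed throughout.

A *coalition* is a finite nonempty set $S$ of sponsors. Its cost is

$$g(S)=\min\Big\{\sum_i n_i:\ (1)\text{ holds for all }j\in S\Big\}.$$

For one sponsor, Neyman allocation gives $g(\{j\})=(\sum_i\sqrt{a_{ij}})^2$.

A *rule* assigns bills $\xi_j(S)\ge0$ to the members of every coalition in such a way that

$$\xi_j(S)\le\xi_j(T)\quad\text{whenever } j\in T\subseteq S, \tag{2}$$

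$$\sum_{j\in S}\xi_j(S)\le g(S). \tag{3}$$

These conditions imply the first standard of Section 1:

$$\sum_{j\in T}\xi_j(S)\le g(T)\quad\text{for } T\subseteq S. \tag{4}$$

The rule *recovers* the fraction $\sum_{j\in S}\xi_j(S)/g(S)$ from $S$. Let $\beta_I$ be the supremum, over all rules for $I$ strata, of the infimum of this fraction over all coalitions. Three results will be proved.

**A.** For every $I$, $\beta_I\ge 2/(1+\sqrt I)$. As $I\to\infty$,

$$\beta_I=\frac{4+o(1)}{\sqrt I}.$$

**B.** Suppose that each $a_j$ has at most $d$ nonzero entries. For every $I$, some rule recovers at least $1/d$ from every coalition. For every $\epsilon>0$ there is an $I$ for which no rule guarantees $1/d+\epsilon$.

**C.** For every $I$, some rule recovers at least $\frac12J^{-1/3}$ from every coalition of $J$ sponsors, for all $J$. If $p$ is a prime power, $I=p^2(p+2)$ and $J=p^2(p^2+p+1)$, then every rule recovers at most $5J^{-1/4}$ from some coalition of $J$ sponsors.

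## 3. SHADOW PRICES AS BILLS

Let $n$ be the optimum allocation for $S$, and discard any strata that no member uses. By the Kuhn-Tucker conditions (Bethel 1989, equations (6) and (7)), there are $\lambda_j\ge0$ with

$$n_i^2=\sum_{j\in S}\lambda_ja_{ij},\qquad \lambda_j\sum_i a_{ij}/n_i=\lambda_j .$$

Summing the second equation over $j$ gives $\sum_j\lambda_j=g(S)$. Thus $\lambda_j=\alpha_j^*g(S)$, where $\alpha_j^*$ is Bethel's normalized multiplier, and the $\lambda_j$ divide the whole cost.

Now let $n'$ be optimal for $T\subseteq S$, and write $\lambda(T)=\sum_{j\in T}\lambda_j$. By the Cauchy-Schwarz inequality,

$$\lambda(T)^2=\Big(\sum_{j\in T}\sum_i\frac{\lambda_ja_{ij}}{n_i}\Big)^2\le\Big(\sum_{j\in T}\sum_i\frac{\lambda_ja_{ij}}{n_i'}\Big)\Big(\sum_{j\in T}\sum_i\frac{\lambda_ja_{ij}n_i'}{n_i^2}\Big)\le\lambda(T)\,g(T).$$

It follows that these bills satisfy (4).

They do not satisfy (2). Take two strata, a regional sponsor with $a_1=(0,300)$, and a national sponsor with $a_2=(100,100)$. The optimum is $n=(150,300)$, and each pays 225. If the other region joins with $a_3=(300,0)$, the optimum becomes $(300,300)$ and the national constraint is no longer active. The first sponsor's bill rises to 300.

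## 4. RULES BASED ON NEYMAN ALLOCATIONS

For nonnegative numbers $y_j$, $j\in S$, the airport charge of Littlechild and Owen (1973) is

$$P_j(y;S)=\int_0^{y_j}\frac{dt}{\#\{k\in S:y_k\ge t\}}. \tag{5}$$

These charges sum to $\max_{j\in S}y_j$, and none of them rises when $S$ is enlarged.

Suppose that each sponsor is assigned an allocation $(m_{1j},\dots,m_{Ij})$ which depends only on $a_j$ and satisfies that sponsor's constraint. The stratumwise maximum satisfies all the constraints, so

$$\psi(S)=\sum_i\max_{j\in S}m_{ij}\ \ge\ g(S).$$

If also $\psi(S)\le Kg(S)$ for all $S$, then

$$\xi_j(S)=\frac1K\sum_iP_j(m_{i\cdot};S) \tag{6}$$

is a rule, and it recovers at least $1/K$.

When each $a_j$ has at most $d$ nonzero entries, take $m_{ij}=d\,a_{ij}$. This satisfies (1). Any allocation that is feasible for $S$ has $n_i\ge a_{ij}$ for all $j\in S$, so $K=d$ will do. This proves the first half of B.

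For the general case, choose an integer $1\le h<I$ and a number $0<\delta<1$. Fix a sponsor $j$, and put $z_i=\sqrt{a_{ij}}$. Let $H$ consist of $h$ strata with the largest $z_i$, breaking ties by index, and let $\sigma=\sum_{i\in H}z_i$ and $\tau=\sum_iz_i$. Define

$$m_{ij}=\begin{cases}z_i\sigma/(1-\delta)&\text{if } i\in H,\\ \tau^2/(4h\delta)&\text{otherwise.}\end{cases} \tag{7}$$

This is a Neyman allocation on the sponsor's leading strata and an equal allocation on the rest. The strata in $H$ contribute $1-\delta$ to the left side of (1). Outside $H$ we have $z_i\le\sigma/h$, so

$$\sum_{i\notin H}z_i^2\le\frac{\sigma(\tau-\sigma)}{h}\le\frac{\tau^2}{4h},$$

and these strata contribute at most $\delta$. Thus (7) satisfies (1).

To find $K$, the following inequality will be used twice:

$$Uw+V\sqrt{w(1-w)}\le\tfrac12\big(U+\sqrt{U^2+V^2}\big),\qquad U,V\ge0,\quad 0\le w\le1. \tag{8}$$

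It follows on writing $w=(1+\cos\theta)/2$.

Let $n$ be optimal for a coalition $S$ containing $j$. Write $g=g(S)$, and let $b$ be the sum of the $h$ largest $n_i$. For $i\in H$ with $z_i>0$, put $w=a_{ij}/n_i$. By (1) and the Cauchy-Schwarz inequality,

$$\sum_{k\in H,\,k\ne i}z_k\le\sqrt{(1-w)(b-n_i)}.$$

Since $z_i=\sqrt{n_iw}$, (8) gives

$$z_i\sigma\le n_iw+\sqrt{n_i(b-n_i)}\sqrt{w(1-w)}\le\tfrac12\big(n_i+\sqrt{n_ib}\big).$$

Also $\tau^2=g(\{j\})\le g$. Hence, for every stratum,

$$\max_{j\in S}m_{ij}\le\frac{n_i+\sqrt{n_ib}}{2(1-\delta)}+\frac{g}{4h\delta}.$$

Separating the $h$ largest $n_i$ from the others, and applying (8) with $w=b/g$,

$$\sum_i\sqrt{n_ib}\le b\sqrt h+\sqrt{I-h}\sqrt{b(g-b)}\le\tfrac12\big(\sqrt h+\sqrt I\big)g.$$

It follows that we may take

$$K=\frac{2+\sqrt h+\sqrt I}{4(1-\delta)}+\frac{I}{4h\delta}. \tag{9}$$

With $h=\lceil I^{3/4}\rceil$ and $\delta=I^{-1/8}$, this is $(1+O(I^{-1/8}))\sqrt I/4$. Thus $\beta_I\ge(4-o(1))/\sqrt I$.

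Notice that the argument also applies with $h=I$ and $\delta=0$. The second line of (7) and the last term of (9) are then absent, $m_{ij}$ is the ordinary Neyman allocation, and $K=(1+\sqrt I)/2$. This gives the first assertion of A.

## 5. LIMITS ON COST RECOVERY

All the negative results use sponsors of one kind. For each set $E$ of $d$ strata, select one sponsor whose vector is the indicator of $E$, and call this sponsor $E$. Permutations $\pi$ of the strata act on these sponsors and preserve $g$.

Replacing $\xi_E(S)$ by the average of $\xi_{\pi E}(\pi S)$ over all $\pi$ preserves (2) and (3). If the averaged rule recovers at most a given fraction from $S$, then so does the original rule from some $\pi S$. We may therefore assume that $\xi_{\pi E}(\pi S)=\xi_E(S)$ for all $\pi$.

Three facts will be needed. First, if $S$ contains $\ell$ disjoint sets, then

$$g(S)\ge\ell d^2, \tag{10}$$

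since each of them requires $d^2$ units in its own strata.

Second, suppose that the strata used by $S$ lie in disjoint groups of sizes $u_t$, and that each member has at most $r_t$ strata in group $t$. Then

$$g(S)\le\Big(\sum_t\sqrt{r_tu_t}\Big)^2. \tag{11}$$

To see this, take $n_i=\sqrt{r_t/u_t}\,\sum_k\sqrt{r_ku_k}$ throughout group $t$.

Third, let $\mathcal C$ be a family of $M$ subsets of a set $V$ of strata, each of size $r$. Such a family will be called a *code*, and its members *words*. Let $X$ be any $r$-subset of $V$, and let $\mathcal Y$ be a nonempty family of $(d-r)$-sets disjoint from $V$. Then $\mathcal C$ can be relabelled by a permutation of $V$ so that $X$ is a word and the coalition $T=\{W\cup Y:W\in\mathcal C,\ Y\in\mathcal Y\}$ satisfies

$$\sum_{Y\in\mathcal Y}\xi_{X\cup Y}(S)\le g(T)/M\quad\text{for every } S\supseteq T. \tag{12}$$

Indeed, before relabelling, (3) shows that some word $W$ has $\sum_Y\xi_{W\cup Y}(T)\le g(T)/M$. Choose a permutation of $V$ that takes $W$ to $X$, and apply invariance and then (2).

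These facts give the second half of B. The case $d=1$ is trivial, so fix $d\ge2$ and let $q\to\infty$ through the integers. Take disjoint sets of strata $A_1,\dots,A_{d-1}$ with $|A_s|=q^s$, together with $\ell=q^d$ further disjoint blocks of $d$ strata.

For a block $D=\{i_1,\dots,i_d\}$ and $0\le s\le d-1$, let $\mathcal F_s(D)$ consist of the sets that contain $i_{s+1},\dots,i_d$ and one stratum from each of $A_1,\dots,A_s$. Let $S$ be the union of all these families.

For $1\le s\le d-1$, apply (12) with $X=\{i_s\}$, with the singletons of $A_s\cup\{i_s\}$ as the code, and with $T=\mathcal F_{s-1}(D)\cup\mathcal F_s(D)$. By (11), $g(T)\le(1+o(1))q^s$, so the members of $\mathcal F_{s-1}(D)$ pay at most $1+o(1)$ in total.

By (4) and (11), the families $\mathcal F_{d-1}(D)$ of all the blocks together pay at most

$$\Big(\sqrt\ell+\sum_{s<d}q^{s/2}\Big)^2=(1+o(1))\ell.$$

The total collected is therefore at most $(d+o(1))\ell$, while $g(S)\ge\ell d^2$. This completes B.

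## 6. THE SHARP LIMIT FOR $I$ STRATA

The construction above replaces one stratum at a time and needs a number of strata that is exponential in $d$. To match (9), we must take $d$ close to $\sqrt I$ and replace many strata at once.

Let $I$ be large, and put

$$d=\lfloor\sqrt I\rfloor,\qquad\rho_s=d\,(3/4)^s,\qquad L=\lfloor\tfrac12\ln d\rfloor.$$

Let $L'$ be the last index with $\rho_{L'}\ge2$; for large $d$ it exceeds $L$. The intervals $(\rho_{s+1},\rho_s]$, $0\le s\le L'$, partition the integers from 2 to $d$.

Set aside a common pool of strata. It consists of a set $A$ of size $d$ and, for $L\le s\le L'$, disjoint sets $A_s$ of sizes

$$u_s=\big\lceil16\,d^{7/4}\rho_{s+1}^{-3/4}\big\rceil.$$

Summing geometric series gives

$$\sum_s u_s=O(d^{7/4}),\qquad R=\sum_s\sqrt{\rho_su_s}=O\big(d\,(3/4)^{L/8}\big)=o(d). \tag{13}$$

The remaining strata therefore contain $\ell=(1-o(1))d$ disjoint blocks of size $d$.

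Two families of codes are required. In both, the words have size $r$ and distinct words share at most $3r/4$ elements. Both come from the greedy argument of Gilbert (1952).

For the first family, let $|V|=2r$. A random $r$-subset meets a given one in more than $3r/4$ elements with probability at most $e^{-r/8}$, by the inequality of Hoeffding (1963) for sampling without replacement. A maximal code thus has at least $e^{r/8}$ words. If $s<L$ and $r>\rho_{s+1}$, then for large $d$,

$$2^{s+1}\ln d\le2^L\ln d\le d\,(3/4)^L/8\le r/8,$$

since $(8/3)^L\le\sqrt d$. Hence there is such a code with exactly

$$M_s=d^{\,2^{s+1}}\ \text{words.} \tag{14}$$

For the second family, let $L\le s\le L'$, $r\in(\rho_{s+1},\rho_s]$ and $|V|=v=r+u_s$. Put $k=\lfloor3r/4\rfloor+1$. Each word excludes at most $\binom rk\binom{v-k}{r-k}$ sets, itself included, so a maximal code has

$$M(r)\ge\binom vk\Big/\binom rk^2\ge2^{-r}(v/r)^k$$

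words. Here $v/r\ge16(d/r)^{7/4}$ and $16^k\ge8^r$. Moreover $7k/4\ge r+3/2$. For $r=2,3$ this follows from $k=r$, and for $r\ge4$ from $4k\ge3r+1$. Thus $M(r)\ge4^r(d/r)^{r+3/2}$. Since $\binom dr\le(ed/r)^r$,

$$\binom dr\Big/M(r)\le(e/4)^r\,(r/d)^{3/2}. \tag{15}$$

Now, for each block $D$, construct a family $\mathcal F(D)$ of sponsors. Call $E\cap D$ the *trace* of $E$.

1. Start with $\mathcal F(D)=\{D\}$.

2. For $s=0,\dots,L-1$ in turn, treat each current member $E$ whose trace $X$ has size $r\in(\rho_{s+1},\rho_s]$. At this stage $E=X\cup Y$ with $Y\subseteq A$, so $V=X\cup(A\setminus Y)$ has $2r$ elements. Apply (12) with the code (14) on $V$ and with $\mathcal Y=\{Y\}$. Add the resulting coalition $T$ to $\mathcal F(D)$.

3. For $s=L,\dots,L'$ in turn, treat each current trace $X$ of size $r\in(\rho_{s+1},\rho_s]$. Let $\mathcal Y$ consist of the sets $E\setminus X$, where $E$ ranges over the members with trace $X$. Apply (12) with the code of $M(r)$ words on $V=X\cup A_s$. Add the resulting coalition $T$ to $\mathcal F(D)$.

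A member added at index $s$ has a trace of size at most $3r/4\le\rho_{s+1}$, so it is treated later or not at all. Consequently the members treated at index $s$ in Step 3 do not meet $A_s$, as (12) requires. Every member whose trace has size at least 2 is treated, and every member has at most $\rho_s$ strata in $A_s$.

Let $S$ be the union of the families $\mathcal F(D)$. Its bills fall into three parts.

Consider first the members treated in Step 2. Before index $s$, the family has at most

$$M_0M_1\cdots M_{s-1}=M_s/d^2$$

members. Each coalition $T$ lies within $D\cup A$, so $g(T)\le2d^2$ by (11). By (12), the members treated at index $s$ pay at most 2 in total. Step 2 thus accounts for at most $2L$ per block.

Consider next the members treated in Step 3. Applying (11) to the groups $D\cup A$ and $A_L,\dots,A_{L'}$ gives $g(T)\le(\sqrt2\,d+R)^2\le3d^2$ for large $d$. There are at most $\binom dr$ traces of size $r$. By (12) and (15), Step 3 accounts for at most

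$$3d^2\sum_{r\ge2}(e/4)^r(r/d)^{3/2}=O(\sqrt d)$$

per block.

The remaining members, taken over all blocks, have at most one stratum outside the common pool. Apply (11) to the groups $A$, the $A_s$, and the set of all other strata. By (4) and (13), these members together pay at most

$$\big(d+R+\sqrt I\big)^2=(4+o(1))d^2.$$

The total collected from $S$ is therefore at most

$$(4+o(1))d^2+\ell\big(2L+O(\sqrt d)\big)=(4+o(1))d^2.$$

Since $S$ contains every block, $g(S)\ge\ell d^2$ by (10). Thus no rule guarantees more than $(4+o(1))/\ell=(4+o(1))/\sqrt I$. Together with Section 4, this proves A.

## 7. DEPENDENCE ON THE NUMBER OF SPONSORS

The coalitions of Section 6 are very large. A loss also occurs with far fewer sponsors.

Let $p$ be a prime power and $d=p+1$. Take a common set $A$ of $p^2$ strata and $p^2$ further disjoint blocks of size $d$. For each block $D$, apply (12) with $X=D$, $\mathcal Y=\{\emptyset\}$, and the lines of a projective plane of order $p$ on $D\cup A$ as the code. Let $S$ be the union of the resulting coalitions. It has $J=p^2(p^2+p+1)\le d^4$ members.

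A plane has as many lines as points, so (11) and (12) show that each block pays at most $d$. Every other line has $p$ strata in $A$ and one outside. By (4) and (11), these lines together pay at most

$$\big(\sqrt{p^3}+\sqrt{p^2d}\big)^2\le4p^2d.$$

The total is at most $5p^2d$, whereas $g(S)\ge p^2d^2$. The fraction recovered is at most $5/d\le5J^{-1/4}$, which is the second half of C.

For the first half, let $S$ be any coalition of $J$ sponsors. Put $a_i(S)=\sum_{j\in S}a_{ij}$, omit strata where this vanishes, and define

$$\chi_j(S)=\Big(\sum_i\frac{a_{ij}}{\sqrt{a_i(S)}}\Big)^2. \tag{16}$$

Up to normalization, these are the weights obtained from one step of Chromy's (1987) iteration with equal starting weights. Letting all sponsors contribute equally, whether or not their constraints are active, is in the spirit of Pál and Tardos (2003).

Clearly (16) satisfies (2). If $n$ is optimal for $S$, the Cauchy-Schwarz inequality and (1) give $\chi_j(S)\le\sum_in_ia_{ij}/a_i(S)$. Hence $Q=\sum_j\chi_j(S)\le g(S)$, and (3) holds as well.

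A second rule is obtained by applying (5) to the numbers $y_j=g(\{j\})$. It collects $G=\max_{j\in S}g(\{j\})$.

Now let $N=\lfloor J^{1/3}\rfloor$. The $N$ sponsors with the largest $\chi_j(S)$ can be served at a cost of at most $NG$. Each of the others has $\chi_j(S)\le\theta=Q/(N+1)$, and so is served by the allocation $n_i=\sqrt{\theta\,a_i(S)}$. That allocation costs

$$\sqrt\theta\sum_i\sqrt{a_i(S)}=\sqrt\theta\sum_j\sqrt{\chi_j(S)}\le\sqrt{\theta JQ}\le J^{1/3}Q.$$

Adding the allocations gives $g(S)\le J^{1/3}(G+Q)$. The average of the two rules collects $(G+Q)/2$, and this completes C.

## 8. EXAMPLE

Table 1 uses the standardized precision units published by Bethel (1989) for six strata of educational institutions. Each of the four variables is assigned to a separate sponsor. The first row multiplies Bethel's optimum of 241 units by his normalized multipliers. The second row applies (5) to the four Neyman allocations in each stratum. The third row is the rule (6) with $K=(1+\sqrt6)/2$.

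**Table 1.** Bills for a Survey of Educational Institutions (Sample Units, Rounded).

| | Floorspace | Age | Employees | Oil Heating | Total |
|---|---|---|---|---|---|
| Shadow price bill | 160.5 | 80.5 | 0 | 0 | 241 |
| Share of stratumwise maximum | 132.7 | 70.3 | 38.8 | 35.3 | 277 |
| Bill under rule (6) | 76.9 | 40.8 | 22.5 | 20.5 | 161 |

Under shadow prices, two sponsors pay nothing. Under (6), all four contribute, and no later entrant can raise their bills. The rule recovers about 67% of the cost here, against a guarantee of 58% for six strata. The refinement $h<I$ in (7) improves the guarantee only when $I$ is large.

## 9. DISCUSSION

In this paper we have found the price of promising each sponsor that later arrivals will not raise its bill. The result can also be read without a subsidy. Multiplying (6) by $K$ gives monotone bills that pay exactly for the stratumwise maximum of the sponsors' allocations. Tam (2026) describes the stratumwise maximum of Neyman allocations as a common practice of statistical offices, and points out its inefficiency. Result A shows that no survey financed in full by monotone bills can improve on its worst-case cost ratio by more than a factor of $2+o(1)$, and (7) achieves that improvement.

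The negative results do not depend on fractional sample sizes. Each involves finitely many potential sponsors. If all their vectors are multiplied by $t$, the cost of a coalition with integer sample sizes, and at least two units per stratum, lies between $tg(S)$ and $tg(S)+2I$. Letting $t\to\infty$ gives the same limits. They also apply to randomized rules whose expected bills satisfy (2) and (3).

Finally, these are worst-case statements about rules that must be ready for any admissible sponsor. A rule designed for a short list of known sponsors may recover much more. The dependence on $J$ has not been determined: the exponents $1/3$ and $1/4$ in C do not match, and closing this gap remains open.

## REFERENCES

BETHEL, J. (1989). Sample allocation in multivariate surveys. *Survey Methodology*, 15, 47-57.

CHROMY, J.R. (1987). Design optimization with multiple objectives. *Proceedings of the Section on Survey Research Methods, American Statistical Association*, 194-199.

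DEHEZ, P., and TELLONE, D. (2008). Data games: sharing public goods with exclusion. CORE Discussion Paper 2008/10, Université catholique de Louvain.

GILBERT, E.N. (1952). A comparison of signalling alphabets. *Bell System Technical Journal*, 31, 504-522.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13-30.

IMMORLICA, N., MAHDIAN, M., and MIRROKNI, V.S. (2008). Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms*, 4, Article 24.

KOKAN, A.R., and KHAN, S. (1967). Optimum allocation in multivariate surveys: an analytical solution. *Journal of the Royal Statistical Society B*, 29, 115-125.

LITTLECHILD, S.C., and OWEN, G. (1973). A simple expression for the Shapley value in a special case. *Management Science*, 20, 370-372.

MOULIN, H., and SHENKER, S. (2001). Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 18, 511-533.

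NEYMAN, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97, 558-625.

OWEN, G. (1975). On the core of linear production games. *Mathematical Programming*, 9, 358-370.

PÁL, M., and TARDOS, É. (2003). Group strategyproof mechanisms via primal-dual algorithms. *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*, 584-593.

SPRUMONT, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2, 378-394.

TAM, S.-M. (2026). More with less: Bethel allocation and precision-preserving sample size reduction via hierarchical Bayes modelling. arXiv:2603.17663.
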